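# Exactly Unbiased and Asymptotically Efficient Identification under Saturated Output Observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Cramér–Rao (C-R) bound is the usual benchmark for identification from saturated outputs. It is a bound on unbiased estimators, yet the algorithms known to reach it are only shown to be unbiased in the limit. This paper asks whether an estimator can be both exactly unbiased and asymptotically efficient. No unbiased estimator exists if some parameter direction pushes the outputs only towards saturation, as happens for all two-sided and binary sensors. For periodic or i.i.d. regressors this is the only obstruction: in its absence, we construct exactly unbiased estimators that attain the C-R bound asymptotically. For feedback systems with two-sided saturation, the same conclusion is restored by a fixed number of extra one-sided measurements, independent of the sample size $n$. For binary sensors in open loop, the worst-case number required is of order $\log n$. Finite variance has a threshold of its own: for two rectified observations with gains of opposite sign, it is achievable exactly when the gain ratio lies strictly between $1/\sqrt2$ and $\sqrt2$.

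**Key words.** system identification, saturated output observations, unbiased estimation, Cramér–Rao bound, positive spanning.

**MSC codes.** 93E12, 62F10, 62N01.

## 1. Introduction

### 1.1. Background

A saturating sensor reports its input inside a window, and otherwise reports only the side on which the window was missed. Interval censoring, binary sensing and rectified (ReLU or Tobit) outputs are all of this form. Identification algorithms for such sensors are ranked by comparing their covariance with the C-R bound.

For quantized sensors, the bound was reached under periodic inputs in [14] and under deterministic persistent excitation in [15]. Zhang and Guo [16] reached it for general saturated sensors and dependent regressors, using a two-step Newton algorithm. For binary sensors, Li, Shao, Zhang and Zhao [9] recently removed the need for projection and, under a concentration condition, bounded the bias by $O(n^{-1}\log n)$.

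These results give vanishing bias, whereas the C-R inequality concerns zero bias. This raises a basic question: *under saturation, is there any estimator to which the inequality applies, and can such an estimator attain the bound?* The distinction matters when many independent estimates are averaged, since averaging reduces the variance but leaves the bias.

The closest earlier answers are negative. Van Zwet [13] gave criteria for the nonexistence of unbiased estimators from i.i.d. samples censored on a fixed set, and applied them to normal samples. Somekh-Baruch, Leshem and Saligrama [10] showed that an estimator confined to a compact parameter set cannot be unbiased when the laws are mutually absolutely continuous. To our knowledge, exactly unbiased and efficient estimation has not previously been obtained for saturated regression.

### 1.2. Contributions

Firstly, we characterize the deterministic designs that admit an unbiased estimator (Theorem 3.1). The negative half, which also holds under feedback, is a regression counterpart of van Zwet's results. We then show that finite variance is a strictly stronger requirement, with a sharp threshold in the smallest nontrivial case (Theorem 3.2).

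Secondly, we show that enough one-sided observations with positively spanning regressors can estimate, without bias and with any prescribed number of moments, every entire function of $\theta$ of Gaussian growth (Theorem 3.3). The proof designs an adaptive experiment on the *unobserved* outputs and reproduces its expectation from the observed ones.

Thirdly, we construct an exactly unbiased estimator that attains the C-R bound under feedback (Theorem 3.4). This yields a complete dichotomy for periodic and i.i.d. regressors (Corollary 3.5). Binary sensors behave differently and can need logarithmically many auxiliary observations (Theorem 3.6).

Several ingredients are borrowed. The score correction in the last step of our algorithm follows [16]. Its subroutine combines Stein's identity [11] with the decorrelation weights of [3]. We also use inverse probability weighting [7], inversion of Gaussian smoothing [8], a potential argument from online learning [2], and unbiased Neumann series [4]. The lower bounds adapt Hardy's uncertainty argument [6] and Barankin's test points [1].

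Section 2 fixes the model, Section 3 states the results, and Section 4 proves them. Sections 5 and 6 contain examples and concluding remarks.

## 2. Problem Setup

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|X\|_p=(\mathbb E_\theta\|X\|^p)^{1/p}$, and $x^+=\max(x,0)$. The standard normal density and distribution function are $f$ and $F$. Positive constants $C,c$ may change from line to line, and do not depend on $n$, $k$ or $\theta\in\Theta$ unless a point $\theta_0$ has been fixed.

As in [16], the system is

$$
y_{k+1}=\phi_k^\top\theta+v_{k+1},\qquad
s_{k+1}=\begin{cases}L_k,&y_{k+1}<l_k,\\ y_{k+1},&l_k\le y_{k+1}\le u_k,\\ U_k,&y_{k+1}>u_k,\end{cases}
\tag{2.1}
$$

where $\theta\in\mathbb R^m$, $L_k\le l_k\le u_k\le U_k$ and $L_k<U_k$. The following two assumptions hold throughout.

**Assumption 2.1.** The noises are i.i.d. $N(0,1)$, the known variance having been normalized. The regressor $\phi_k$ satisfies $\|\phi_k\|\le M$ and is a known function of $\zeta_0,\dots,\zeta_k,s_1,\dots,s_k$. These variables generate $\mathcal F_k$. The observed exogenous signal $\{\zeta_k\}$ is independent of the noise and has a known law.

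**Assumption 2.2.** The thresholds are known and deterministic, with $l_k\in[-\Gamma,\Gamma]\cup\{-\infty\}$ and $u_k\in[-\Gamma,\Gamma]\cup\{\infty\}$. The set $\Theta\subset\mathbb R^m$ is known, convex and compact, with nonempty interior.

An estimator $T$ is *unbiased* if it is integrable with $\mathbb E_\theta T=\theta$ for every $\theta\in\Theta$. In view of [10], it may take values outside $\Theta$. All estimators constructed below are in fact unbiased on the whole of $\mathbb R^m$.

**Definition 2.1.** A unit vector $d$ is a *blind direction* for the first $n$ observations if, almost surely and for all $k<n$,

$$u_k=\infty\ \Rightarrow\ \phi_k^\top d\le0,\qquad\qquad l_k=-\infty\ \Rightarrow\ \phi_k^\top d\ge0 .$$

**Definition 2.2.** A *probe* is an observation with a deterministic regressor and $u_k=\infty$. An observation with $l_k=-\infty$ becomes a probe after a change of sign. Fix $\rho>0$ and an integer $r$. A *frame* is a set of at most $r$ probes such that $\max_k\phi_k^\top d\ge\rho\|d\|$ for every $d\in\mathbb R^m$.

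**Remark 2.1.** If all thresholds are finite, every direction is blind. For a rectifier, the absence of blind directions means that the regressors positively span $\mathbb R^m$. The $m+1$ vertices of a simplex with the origin in its interior form a frame for some $\rho$.

## 3. Main results

### 3.1. Fisher information

Let $\ell_k(x)$ be the likelihood of $s_{k+1}$ when $y_{k+1}\sim N(x,1)$. It equals $F(l_k-x)$, $f(s_{k+1}-x)$ or $1-F(u_k-x)$ in the three cases of (2.1). Put $H_k=\ell_k'/\ell_k$, and let $G_k(a,x)$ be the mean of $H_k(a)$ when $y_{k+1}\sim N(x,1)$. Since $G_k(a,a)=0$, we can write

$$G_k(a,x)=\lambda_k(a)(x-a)+q_k(a,x)(x-a)^2,\qquad \lambda_k(a)=\partial_xG_k(a,x)\big|_{x=a}. \tag{3.1}$$

The score, the conditional information and the Fisher information are, as in [16],

$$Z_n=\sum_{k<n}\phi_kH_k(\phi_k^\top\theta),\qquad \mathcal I_n(\theta)=\sum_{k<n}\lambda_k(\phi_k^\top\theta)\phi_k\phi_k^\top,\qquad \Delta_n(\theta)=\mathbb E_\theta\mathcal I_n(\theta)=\operatorname{Cov}_\theta Z_n .$$

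We call $\hat\theta_n$ *unbiased and efficient* if it is unbiased for all large $n$ and

$$\sup_{\theta\in\Theta}\big\|\Delta_n^{1/2}\operatorname{Cov}_\theta(\hat\theta_n)\Delta_n^{1/2}-I\big\|\to0. \tag{3.2}$$

### 3.2. Existence of unbiased estimators

**Theorem 3.1.**

(i) *If the first $n$ observations have a blind direction, no estimator based on them is unbiased.*

(ii) *If the regressors are deterministic and there is no blind direction, an unbiased estimator exists.*

**Remark 3.1.** Part (i) does not invalidate $\Delta_n^{-1}$ as an asymptotic benchmark, a role that rests on local asymptotic theory [12]. It shows that the finite-sample inequality for unbiased estimators is vacuous for two-sided sensors.

**Theorem 3.2.** *Let $m=1$ and $\omega>0$, and observe*

$$s_1=(\theta+v_1)^+,\qquad s_2=(-\omega\theta+v_2)^+ .$$

*An estimator that is unbiased and has finite variance at every $\theta\in\mathbb R$ exists if and only if $1/\sqrt2<\omega<\sqrt2$. If $\omega\notin[1/\sqrt2,\sqrt2]$, every unbiased estimator has infinite variance at every interior point of $\Theta$.*

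This obstruction disappears when there are enough frames. For $\beta>0$, let $\mathcal E_\beta$ be the space of entire functions $g$ on $\mathbb C^m$, real on $\mathbb R^m$, with

$$|g|_\beta=\sup_z|g(z)|e^{-\beta\|z\|^2}<\infty .$$

**Theorem 3.3.** *Let $\beta>0$ and $p\ge1$. There are $N_0$ and $C$, depending only on $\beta,p,m,M,\Gamma,\rho,r$, with the following property. From any $N_0$ disjoint frames one can form statistics $\mathcal Ug$, linear in $g\in\mathcal E_\beta$, such that*

$$\mathbb E_\theta\,\mathcal Ug=g(\theta)\quad(\theta\in\mathbb R^m),\qquad |\mathcal Ug|\le C|g|_\beta\exp\Big(\frac1{4p}\sum_jy_j^2\Big), \tag{3.3}$$

*where $y_j$ ranges over the outputs of the probes. In particular, $\|\mathcal Ug\|_p\le C'|g|_\beta$ locally uniformly in $\theta$.*

We apply $\mathcal U$ entrywise to vectors and matrices, and write $\mathcal Uz$ for the resulting estimator of $\theta$ itself.

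**Remark 3.2.** The function class is the largest possible. By (4.1) below, any function that has a finite-variance unbiased estimator from a finite deterministic design, even an unsaturated one, lies in some $\mathcal E_\beta$.

### 3.3. Exactly unbiased algorithm

We now supplement the *main record* $(\phi_k,s_{k+1})_{k<n}$ by an independent record of probes from the same system. A total of $o(n)$ probes adds only $o(n)$ to the Fisher information. Under the excitation conditions below, (3.2) therefore remains the C-R benchmark for the combined data.

**Assumption 3.1.** There are $w,\gamma>0$ and an integer $h$ such that, for all $j$ and all $\theta\in\Theta$,

$$\mathbb E_\theta\Big[\sum_{k=j}^{j+h-1}\mathbf 1\{u_k-l_k\ge w\}\,\phi_k\phi_k^\top\ \Big|\ \mathcal F_j\Big]\ge\gamma I\quad\text{a.s.}$$

**Assumption 3.2.** $\sup_{\theta\in\Theta}\|\mathcal I_n(\theta)-\Delta_n(\theta)\|_2\le n\delta_n$, where $n^{-1/2}\le\delta_n\to0$.

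Assumption 3.1 is a conditional excitation condition of the type used in [5]. Assumption 3.2 is a uniform version of the stability condition used in [9, 16], and it is automatic for deterministic regressors.

Fix a nonzero $C^1$ function with values in $[0,1]$, supported on a compact interval of length less than $w$. If $u_k-l_k\ge w$, let $\psi_k$ be a translate of it supported in $(l_k,u_k)\cap[-\Gamma-w,\Gamma+w]$. Otherwise let $\psi_k=0$. Define

$$\eta_k(x)=\psi_k(s_{k+1})(s_{k+1}-\phi_k^\top x)-\psi_k'(s_{k+1}).$$

This function is affine in $x$, and integration by parts gives $\mathbb E_\theta[\eta_k(\theta)\mid\mathcal F_k]=0$.

Let $\nu=h\lceil n\delta_n^{2/3}\rceil$. Divide a time segment $[j,j+\nu)$ into blocks of length $h$. On the $i$th block *counted from the end*, put $\alpha_k=K/(i+K^2)$, where $K$ is a large constant fixed in the proof of Lemma 4.3. For a starting value $\vartheta$, set

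$$R_j=I,\qquad R_{k+1}=R_k\big(I-\alpha_k\psi_k(s_{k+1})\phi_k\phi_k^\top\big),\qquad \mathcal S_j(\vartheta)=\vartheta+\sum_{k=j}^{j+\nu-1}\alpha_kR_k\phi_k\eta_k(\vartheta). \tag{3.4}$$

Let $\mathcal U_1,\mathcal U_2,\mathcal U_3$ be given by Theorem 3.3, with $\beta=M^2$ and $p=4$, on three disjoint groups of $N_0$ frames.

**Algorithm 3.1.**

*Step 1.* Let $\bar\theta$ be the Euclidean projection of $\mathcal S_0(0)$ onto $\Theta$. Put $\bar P=\Delta_n(\bar\theta)^{-1}$ and $a_k=\phi_k^\top\bar\theta$.

*Step 2.* Compute $\theta'=\mathcal S_{n-2\nu}(\mathcal U_1z)$ and $\theta''=\mathcal S_{n-\nu}(\mathcal U_2z)$.

*Step 3.* For $k\in\mathcal K=[\nu,n-2\nu)$, let $\hat q_k=\mathcal U_3[z\mapsto q_k(a_k,\phi_k^\top z)]$. Set

$$
\begin{aligned}
\hat G_k&=\lambda_k(a_k)\,\phi_k^\top(\theta'-\bar\theta)+\hat q_k\,\phi_k^\top(\theta'-\bar\theta)\,\phi_k^\top(\theta''-\bar\theta),\\
\hat\theta_n&=\theta'+\bar P\sum_{k\in\mathcal K}\phi_k\big[H_k(a_k)-\hat G_k\big].
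\end{aligned}\tag{3.5}
$$

**Remark 3.3.** The second step of [16] subtracts $G_k$ evaluated at an estimate of $\theta$. Here we subtract an unbiased estimate of $G_k$ evaluated at $\theta$. The factor $\hat q_k$ does not become more accurate as $n$ grows, but it multiplies two small factors. This is why finitely many probes are enough.

### 3.4. Efficiency analysis

**Theorem 3.4.** *Under Assumptions 3.1 and 3.2, Algorithm 3.1 uses $3N_0$ frames, a number independent of $n$. For all large $n$ it satisfies $\mathbb E_\theta\hat\theta_n=\theta$ on $\mathbb R^m$, and*

$$\sup_{\theta\in\Theta}\big\|\Delta_n^{1/2}\operatorname{Cov}_\theta(\hat\theta_n)\Delta_n^{1/2}-I\big\|=O(\delta_n^{1/3}).$$

**Corollary 3.5.** *Suppose that the regressors and thresholds are deterministic and periodic, or that the thresholds are constant and the regressors are exogenous and i.i.d. No auxiliary record is given. Then exactly one of the following holds.*

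(a) *Some direction is blind for all $n$, and no unbiased estimator exists for any $n$.*

(b) *There are unbiased and efficient estimators.*

Binary sensors violate Assumption 3.1, and for them the conclusion of Theorem 3.4 can fail.

**Theorem 3.6.**

(i) *Let $m=1$, $\phi_k\equiv1$ and $l_k=u_k=0$. Add $N$ independent observations with deterministic regressors bounded by $M$ and arbitrary sensors, possibly unsaturated. For each interior point $\theta_0$ of $\Theta$ there is $\xi\in\mathbb C\setminus\{0\}$ with $F(\theta_0+\xi)=F(\theta_0)$, and every unbiased estimator satisfies*

$$\operatorname{Var}_{\theta_0}T\ \ge\ |\xi|^2\exp(-NM^2|\xi|^2)\qquad\text{for every }n.$$

*Thus variance $O(1/n)$ requires $N\ge(M|\xi|)^{-2}\log n-O(1)$.*

(ii) *Conversely, let $m$ and the sensors be arbitrary. Suppose that the regressors are deterministic and $\sum_{k=j}^{j+h-1}\phi_k\phi_k^\top\ge\gamma I$ for all $j$. Then $O(\log n)$ auxiliary frames suffice for an unbiased and efficient estimator.*

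## 4. Proofs of the main results

The three lemmas stated in this section are proved in Appendix A.

**Lemma 4.1.** *Uniformly in $k$ and in $a$ from a bounded interval:*

1. *$|H_k(a)|\le C(1+|y_{k+1}|)$ and $c\le-H_k'(a)\le1$;*
2. *$c\le\lambda_k(a)\le1$ and $|\lambda_k'(a)|\le C$;*
3. *$q_k(a,\cdot)$ is entire and $|q_k(a,z)|\le Ce^{|z|^2}$.*

For a fixed $\theta_0$, the likelihood ratio

$$\mathcal L(z)=\prod_k\frac{\ell_k(\phi_k^\top z)}{\ell_k(\phi_k^\top\theta_0)}$$

is entire in $z\in\mathbb C^m$. Suppose that the regressors are deterministic. The $k$th factor is then the conditional expectation, given $s_{k+1}$, of $\exp(\varsigma v_{k+1}-\varsigma^2/2)$, where $\varsigma=\phi_k^\top(z-\theta_0)$. Jensen's inequality gives

$$\mathbb E_{\theta_0}\big|\ell_k(\phi_k^\top z)/\ell_k(\phi_k^\top\theta_0)\big|^2\le\exp|\phi_k^\top(z-\theta_0)|^2. \tag{4.1}$$

Hence, if $T$ has finite variance at $\theta_0$, the function $z\mapsto\mathbb E_{\theta_0}[T\mathcal L(z)]$ is an entire extension of $\theta\mapsto\mathbb E_\theta T$.

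**Proof of Theorem 3.1.** (i) Let $d$ be blind and let $\theta_0$ be interior to $\Theta$. Put $x_k=\phi_k^\top\theta_0$, $c_k=\phi_k^\top d$ and $B=\Gamma+M\|\theta_0\|$. We bound the factors of $\mathcal L(\theta_0+td)$ for $\operatorname{Re}t\ge0$.

For an unsaturated observation, blindness gives $c_k(y_{k+1}-x_k)\le B|c_k|$. Therefore

$$\big|\exp\big(tc_k(y_{k+1}-x_k)-t^2c_k^2/2\big)\big|\le\exp\big(B^2/2+M^2(\operatorname{Im}t)^2/2\big).$$

For a saturated observation, the denominator is at least $F(-B)$. The numerator has modulus at most $\exp(M^2(\operatorname{Im}t)^2/2)$, because $|f(x)|=f(\operatorname{Re}x)e^{(\operatorname{Im}x)^2/2}$.

Thus $|\mathcal L(\theta_0+td)|\le C^n\exp(nM^2(\operatorname{Im}t)^2/2)$. For any integrable $T$, the function $t\mapsto\mathbb E_{\theta_0}[T\mathcal L(\theta_0+td)]$ is consequently analytic on $\operatorname{Re}t>0$ and bounded on $(0,\infty)$. If $T$ were unbiased, this function would equal $\theta_0+td$ for small $t>0$, and hence for all $t>0$. This is a contradiction.

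(ii) Keep only the observations with an infinite threshold. Let $\Phi$ be their regressor matrix, $y$ their output vector, and $W=\prod_k(l_k,u_k)$. By Farkas' lemma, the vectors $\phi_k$ with $u_k=\infty$ and $-\phi_k$ with $l_k=-\infty$ generate $\mathbb R^m$ as a cone. Hence $\Phi$ has rank $m$ and $\Phi^\top W=\mathbb R^m$.

Since $W$ is open, $\pi(t)=\mathbb P(y\in W\mid\Phi^\top y=t)$ is positive for every $t$. By sufficiency, it does not depend on $\theta$. The statistic

$$T=(\Phi^\top\Phi)^{-1}\Phi^\top y\,\frac{\mathbf 1\{y\in W\}}{\pi(\Phi^\top y)}$$

is observable. Conditioning on $\Phi^\top y$ shows that it is integrable and has the same mean as the least squares estimate, namely $\theta$. ∎

**Proof of Theorem 3.2.** Exchanging the observations and replacing $\theta$ by $-\omega\theta$ changes $\omega$ to $1/\omega$. We may therefore assume $\omega\ge1$.

*Sufficiency.* Let $\kappa=\sqrt{1+\omega^2}$, $t=(y_1-\omega y_2)/\kappa^2$ and $V=(\omega y_1+y_2)/\kappa$. Then $t\sim N(\theta,\kappa^{-2})$ and $V\sim N(0,1)$ are independent, and

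$$y_1=t+\omega V/\kappa,\qquad y_2=-\omega t+V/\kappa .$$

Write $\Upsilon_a(t)=\mathbb E[(aV-|t|)^+\mid t]$, so that $\mathbb E[(\pm t+aV)^+\mid t]=(\pm t)^++\Upsilon_a(t)$. For $T_0=s_1-s_2/\omega$ this gives

$$b(t):=\mathbb E[T_0\mid t]-t=\Upsilon_{\omega/\kappa}(t)-\Upsilon_{1/(\omega\kappa)}(t),\qquad 0\le b(t)\le e^{-\kappa^2t^2/(2\omega^2)} .$$

Also,

$$\pi(t):=\mathbb P(y_1>0,\ y_2>0\mid t)\ge1-F(\omega\kappa|t|)\ge f(\omega\kappa|t|+1).$$

The observable statistic $T_0-b(t)\mathbf 1\{s_1,s_2>0\}/\pi(t)$ is unbiased. Its correction term has second moment

$$\mathbb E_\theta\frac{b(t)^2}{\pi(t)}\le\int\exp\Big(\kappa^2t^2\,\frac{(\omega^2-2)(\omega^2+1)}{2\omega^2}+O(1+|t|)\Big)dt .$$

This is finite when $\omega<\sqrt2$.

*Necessity.* Suppose that $T$ is unbiased near $\theta_0$ and has finite variance at $\theta_0$. Assume either $\omega>\sqrt2$, or $\omega=\sqrt2$ and $\theta_0>0$. By analyticity, $\mathbb E_xT=x$ for all real $x$.

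Write $T=T_1+T_2$ with $T_1=T(s_1,0)$. Both terms are square integrable at $\theta_0$, since $s_2=0$ has positive probability. Moreover, $T_2$ vanishes unless $y_2>0$. On that event, and for $x\ge\theta_0$, the likelihood ratio of the second observation is at most $Ce^{-\omega^2x^2/2}$. By (4.1) for the first observation,

$$|\mathbb E_xT_2|\le C\exp\big((x-\theta_0)^2/2-\omega^2x^2/2\big).$$

Let $\chi(y)=y-T(y^+,0)$ and $\mathcal M(z)=\int e^{zy}\chi(y)f(y)\,dy$. Then, for some $\tau>0$,

$$\mathcal M(x)=e^{x^2/2}\,\mathbb E_xT_2=O\big(e^{(1-\omega^2/2)x^2-\theta_0x}\big)=O(e^{-\tau x}),\qquad x\to+\infty .$$

By the Cauchy–Schwarz inequality, $|e^{\tau z}\mathcal M(z)|\le Ce^{2(\operatorname{Re}z)^2}$ for all $z$.

For $\varepsilon>0$, consider $e^{\tau z+i\varepsilon z^2}\mathcal M(z)$ in the first quadrant. It is bounded by a constant independent of $\varepsilon$ on the positive real axis and wherever $\operatorname{Im}z\ge\operatorname{Re}z/\varepsilon$. The remaining sector has opening less than $\pi/2$, so the Phragmén–Lindelöf theorem gives the same bound there.

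Let $\varepsilon\to0$ and use complex conjugation. We obtain $|\mathcal M(z)|\le Ce^{-\tau\operatorname{Re}z}$ for $\operatorname{Re}z\ge0$. By the Paley–Wiener theorem, $\chi=0$ almost everywhere on $(-\tau,\infty)$. But $\chi(y)=y-T(0,0)$ for $y<0$, a contradiction. ∎

We turn to Theorem 3.3. Index the probes by $j$, so that $y_j\sim N(\phi_j^\top\theta,1)$. For a set $B$ of probes, let $\Phi_B$ be its regressor matrix and put $t_B=\Phi_B^\top y_B$.

Fix $\varepsilon=1/(16p)$. Let $A_0$ be a union of $N_1$ frames, where $N_1$ is the least integer with $N_1\rho^2\ge\max(2M^2,\beta/\varepsilon)$. For $B\supseteq A_0$ we have

$$Q_B(a):=\sum_{j\in B}\big((\phi_j^\top a)^+\big)^2\ge N_1\rho^2\|a\|^2\ge2M^2\|a\|^2 .$$

Define

$$\Psi_B(t):=\min\{\|x\|^2:\ x\ge0,\ \Phi_B^\top x=t\}=\max_a\,[\,2a^\top t-Q_B(a)\,]. \tag{4.2}$$

To check this identity, note that every feasible $x$ satisfies $2a^\top t-Q_B(a)\le\|x\|^2$. At a maximizer $a$, the vector $x=(\Phi_Ba)^+$ is feasible and gives equality.

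The quantity $\Psi_B(t)$ measures how unlikely it is to obtain $t_B=t$ without saturation. The next lemma selects probes so that this cost is never much larger than that of the actual outputs.

**Lemma 4.2.** *There are $N_2=N_2(\varepsilon,N_1,M,\rho,r)$ and a Borel rule that selects one probe from each of $N_2$ further frames in turn, using only the outputs $y_j$ of $A_0$ and of the probes already selected. The union $A=A(y)$ of $A_0$ and the selected probes satisfies*

$$\Psi_A(t_A)\le(1+\varepsilon)\|y_A\|^2\qquad\text{for every }y. \tag{4.3}$$

**Proof of Theorem 3.3.** Take $N_0=N_1+N_2$.

*An estimator from the unobserved outputs.* Let $\Sigma=(\Phi_{A_0}^\top\Phi_{A_0})^{-1}$, so that $\Sigma\le(\varepsilon/\beta)I$. With an independent $\Xi\sim N(0,\Sigma)$, set

$$T_g(y_{A_0})=\mathbb E_\Xi\,g(\Sigma t_{A_0}+i\Xi).$$

This is real, by the symmetry of $\Xi$. Since $\beta\|\Sigma t_{A_0}\|^2\le\varepsilon\|y_{A_0}\|^2$,

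$$|T_g|\le C|g|_\beta\,e^{\varepsilon\|y_{A_0}\|^2}. \tag{4.4}$$

The law of $\Sigma t_{A_0}-\theta+i\Xi$ is invariant under multiplication by complex numbers of modulus one. The mean value property therefore gives $\mathbb E_\theta T_g=g(\theta)$.

*An observable version.* Let $B$ be one of the at most $r^{N_2}$ possible values of $A$. The event $\{A=B\}$ depends only on $y_B$. For every $\theta$, the law of $y_B$ given $t_B=t$ has density proportional to $e^{-\|x\|^2/2}$ on the affine space $\mathcal Y=\{x:\Phi_B^\top x=t\}$. Define

$$
\kappa_B(t)=\frac{\int_{\mathcal Y}T_g(x_{A_0})\,\mathbf 1\{A(x)=B\}\,e^{-\|x\|^2/2}\,dx}{\int_{\mathcal Y}\mathbf 1\{x>\Gamma\}\,e^{-\|x\|^2/2}\,dx},
\qquad
\mathcal Ug=\sum_B\kappa_B(t_B)\,\mathbf 1\{y_B>\Gamma\},
$$

where vector inequalities are entrywise. The statistic $\mathcal Ug$ is observable, because a probe reveals its output whenever that output exceeds $\Gamma$.

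Conditioning on $t_B$ shows that the term indexed by $B$ has mean $\mathbb E_\theta[T_g\mathbf 1\{A=B\}]$. Summing over $B$ gives $\mathbb E_\theta\,\mathcal Ug=g(\theta)$.

*The bound.* Write $\Psi=\Psi_B(t)$. By (4.3) and (4.4), the numerator of $\kappa_B(t)$ has modulus at most

$$C|g|_\beta\,e^{-(1/2-2\varepsilon)\Psi/(1+\varepsilon)}\int_{\mathcal Y}e^{-\varepsilon\|x\|^2}dx\le C|g|_\beta\,e^{-(1/2-3\varepsilon)\Psi}.$$

For the denominator, apply (4.2) to the vector $-(\Gamma+2)\Phi_B^\top\mathbf 1$ and add $(\Gamma+2)\mathbf 1$ to the minimizer. This produces $x^0\in\ker\Phi_B^\top$ with $x^0\ge\Gamma+2$ and $\|x^0\|\le C$.

If $x^*$ attains $\Psi_B(t)$, the unit ball of $\mathcal Y$ around $x^*+x^0$ lies in $\{x>\Gamma\}$. The denominator is therefore at least

$$c\,e^{-(\sqrt\Psi+C)^2/2}\ge c\,e^{-(1/2+\varepsilon)\Psi}.$$

Hence $|\kappa_B(t)|\le C|g|_\beta e^{4\varepsilon\Psi_B(t)}$. On the event $y_B>\Gamma$, the vector $y_B$ is feasible in (4.2), so $\Psi_B(t_B)\le\|y_B\|^2$. This proves (3.3). ∎

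**Lemma 4.3.** *Let Assumption 3.1 hold, let $K$ be large enough, and let $\vartheta$ be independent of the main record.*

(i) *For any $\theta\in\mathbb R^m$, if $\mathbb E_\theta\vartheta=\theta$, then $\mathbb E_\theta[\mathcal S_j(\vartheta)\mid\mathcal F_j]=\theta$.*

(ii) *For $\theta\in\Theta$,*

$$\mathbb E_\theta\big[\|\mathcal S_j(\vartheta)-\theta\|^4\mid\mathcal F_j\big]\le C\nu^{-2}\big(1+\mathbb E_\theta\|\vartheta-\theta\|^4\big).$$

The proofs of Theorems 3.4 and 3.6(ii) share one estimate. In both settings, Lemma 4.1 and the excitation condition give $cnI\le\Delta_n\le CnI$ on $\Theta$ for large $n$.

Let $\bar\theta\in\Theta$ and $\bar P$ be $\mathcal F_\nu$-measurable, and put $a_k=\phi_k^\top\bar\theta$. For $k\ge\nu$, the variables

$$w_{k+1}=H_k(a_k)-G_k(a_k,\phi_k^\top\theta)$$

are martingale differences. For $\theta\in\Theta$, Lemma 4.1 shows that their conditional variances are bounded and that $|w_{k+1}-H_k(\phi_k^\top\theta)|\le2M\|\bar\theta-\theta\|$. Suppose that $\mathcal K\subseteq[\nu,n)$ omits at most $3\nu$ of the first $n$ times. Orthogonality then gives

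$$\Big\|\bar P\sum_{k\in\mathcal K}\phi_kw_{k+1}-\Delta_n^{-1}Z_n\Big\|_2\le C\Big(\sqrt n\,\|\bar P-\Delta_n^{-1}\|_2+\frac{\|\bar\theta-\theta\|_2}{\sqrt n}+\frac{\sqrt\nu}{n}\Big). \tag{4.5}$$

Finally, $\operatorname{Cov}Z_n=\Delta_n$. So for an unbiased $\hat\theta_n$ and $\epsilon_n\to0$, the bound

$$\|\hat\theta_n-\theta-\Delta_n^{-1}Z_n\|_2\le C\epsilon_n/\sqrt n \tag{4.6}$$

implies (3.2) with rate $O(\epsilon_n)$.

**Proof of Theorem 3.4.** *Unbiasedness.* Fix $\theta\in\mathbb R^m$. Every term of (3.5) is integrable: the coefficients in (3.4) are bounded, and the three probe groups are independent. We take conditional expectations in three stages.

- Given $\mathcal F_{n-\nu}$ and groups 1 and 3, the mean of $\theta''$ is $\theta$, by Lemma 4.3(i).
- Given $\mathcal F_{n-2\nu}$ and group 3, the mean of $\theta'$ is $\theta$, by the same lemma.
- Given $\mathcal F_{n-2\nu}$, the mean of $\hat q_k$ is $q_k(a_k,\phi_k^\top\theta)$, by Theorem 3.3 and Lemma 4.1.

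By (3.1), it follows that $\mathbb E_\theta[\hat G_k\mid\mathcal F_{n-2\nu}]=G_k(a_k,\phi_k^\top\theta)$. Hence

$$\mathbb E_\theta[\hat\theta_n\mid\mathcal F_{n-2\nu}]=\theta+\bar P\sum_{k\in\mathcal K}\phi_kw_{k+1}.$$

The matrix $\bar P$ is bounded and $\mathcal F_\nu$-measurable, so the last term has mean zero.

*Efficiency.* Now let $\theta\in\Theta$ and $\tau=\delta_n^{2/3}$. Then $\nu\asymp n\tau$ and $n^{-1/2}\le\tau^{3/2}$, so $\nu^{-1/2}\le C\tau$. By Lemma 4.3(ii), each of $\bar\theta,\theta',\theta''$ is within $C\nu^{-1/2}$ of $\theta$ in $L^4$.

Differentiating $\Delta_n(\theta)=\mathbb E_\theta\mathcal I_n(\theta)$ in a unit direction $d$ gives

$$\partial_d\Delta_n=\mathbb E_\theta[\partial_d\mathcal I_n]+\mathbb E_\theta\big[(\mathcal I_n-\Delta_n)\,d^\top Z_n\big].$$

The differentiation is justified by the boundedness of $\mathcal I_n$ and $\partial_d\mathcal I_n$ and by the Gaussian tails. By Assumption 3.2, the right side has norm at most $Cn+Cn^{3/2}\delta_n\le Cn^{3/2}\delta_n$. As $\Theta$ is convex,

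$$\|\Delta_n(\bar\theta)-\Delta_n(\theta)\|_2\le Cn^{3/2}\delta_n\nu^{-1/2}\le Cn\tau,\qquad \|\bar P-\Delta_n^{-1}\|_2\le C\tau/n. \tag{4.7}$$

From (3.1) and (3.5),

$$\hat\theta_n-\theta=\bar P\sum_{k\in\mathcal K}\phi_kw_{k+1}+D_1(\theta'-\theta)+D_2,$$

where

$$
\begin{aligned}
D_1&=I-\bar P\sum_{k\in\mathcal K}\lambda_k(a_k)\phi_k\phi_k^\top,\\
D_2&=\bar P\sum_{k\in\mathcal K}\phi_k\Big[q_k(a_k,\phi_k^\top\theta)\big(\phi_k^\top(\theta-\bar\theta)\big)^2-\hat q_k\,\phi_k^\top(\theta'-\bar\theta)\,\phi_k^\top(\theta''-\bar\theta)\Big].
\end{aligned}
$$

By (4.5) and (4.7), the martingale term is within $C\sqrt{\tau/n}$ of $\Delta_n^{-1}Z_n$ in $L^2$.

By (4.7), Assumption 3.2 and the Lipschitz property of $\lambda_k$,

$$\|D_1\|_2\le C\big(\tau+\delta_n+\nu/n+\nu^{-1/2}\big)\le C\tau .$$

Since $D_1$ is $\mathcal F_{n-2\nu}$-measurable, Lemma 4.3(ii) gives $\|D_1(\theta'-\theta)\|_2\le C\tau\nu^{-1/2}\le C\sqrt{\tau/n}$.

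By (3.3), all the $|\hat q_k|$ are bounded by one square integrable function of group 3, which is independent of $\bar\theta,\theta',\theta''$. The fourth moment bounds therefore give $\|D_2\|_2\le C/\nu\le C\sqrt{\tau/n}$.

Thus (4.6) holds with $\epsilon_n=\sqrt\tau=\delta_n^{1/3}$. ∎

**Proof of Corollary 3.5.** If some direction is blind for all $n$, apply Theorem 3.1(i). Suppose that there is none.

In the periodic case, the observations with an infinite threshold in two consecutive periods form a frame, for suitable $\rho$ and $r$. Two periods allow an unsaturated sensor to be used with both signs. The regressors of these observations span $\mathbb R^m$, so Assumption 3.1 holds, and Assumption 3.2 is automatic. Take the probes from the first $6N_0$ periods and use the remaining data as the main record. This changes $\Delta_n$ by $O(1)$, so Theorem 3.4 gives (b).

In the i.i.d. case, the sensor has an infinite threshold. By compactness of the unit sphere, finitely many points of the support of $\phi_0$, with the signs allowed by the sensor, form a frame with some margin $2\rho$. The balls of radius $\rho$ around them have positive probability, and any choice of one vector from each ball is a frame with margin $\rho$.

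Take three fixed, disjoint initial segments. Let $E_i$ be the event that the regressors of segment $i$ fall in prescribed balls and thereby form $N_0$ frames. Replace $\mathcal U_i$ by $\mathbf 1_{E_i}\mathcal U_i/\mathbb P(E_i)$, which preserves (3.3). For the remaining data, Assumption 3.1 holds with $h=2$, and Assumption 3.2 holds with $\delta_n=Cn^{-1/2}$. The proof of Theorem 3.4 now applies. ∎

**Proof of Theorem 3.6.** (i) The entire function $F(z)-F(\theta_0)$ has order at most two and a simple zero at $\theta_0$. If it had no other zero, Hadamard's factorization would write it as $(z-\theta_0)e^{P(z)}$ for a polynomial $P$. Such a function cannot have a finite nonzero limit along the positive real axis. Hence $\xi$ exists.

We may assume that $T$ has finite variance at $\theta_0$. By analytic continuation,

$$\mathbb E_{\theta_0}\big[(T-\theta_0)\,\mathcal L(\theta_0+\xi)\big]=\xi .$$

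Each binary observation has likelihood $F(z)$ or $1-F(z)$, so its factor in $\mathcal L(\theta_0+\xi)$ equals one. By (4.1), the other $N$ factors give $\mathbb E_{\theta_0}|\mathcal L(\theta_0+\xi)|^2\le e^{NM^2|\xi|^2}$. The Cauchy–Schwarz inequality proves the claim.

(ii) Let $J=\lceil\log_2n\rceil$, $\nu=\lceil n/\sqrt J\rceil$ and $\mathcal K=[\nu,n)$. Let $\bar\theta$ maximize the likelihood of the first $\nu$ observations over $\Theta$.

By Lemma 4.1, this log-likelihood is $c\nu$-strongly concave on $\Theta$. So for $\theta\in\Theta$, the error $e=\|\bar\theta-\theta\|$ is at most $C\|Z_\nu\|/\nu$. Burkholder's inequality gives $\|e\|_p\le C_p\nu^{-1/2}$ for every $p$.

With $a_k=\phi_k^\top\bar\theta$, define

$$
\begin{gathered}
\bar P=\Big(\sum_{k\in\mathcal K}\lambda_k(a_k)\phi_k\phi_k^\top\Big)^{-1},\qquad X=\bar P\sum_{k\in\mathcal K}\phi_kH_k(a_k),\\
Y(z)=-\bar P\sum_{k\in\mathcal K}\phi_k\phi_k^\top\,q_k(a_k,\phi_k^\top z)\,\phi_k^\top(z-\bar\theta).
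\end{gathered}
$$

Write $Y=Y(\theta)$. By (3.1), $\mathbb E_\theta[X\mid\mathcal F_\nu]=(I-Y)(\theta-\bar\theta)$. The entries of $Y(\cdot)$ are bounded in $\mathcal E_{M^2+1}$, and $\|Y\|\le C_1e$ for $\theta\in\Theta$.

Apply Theorem 3.3, with $\beta=M^2+1$ and $p=2$, to disjoint groups of frames as follows.

- Let $Y_1$ be the average of $\mathcal UY(\cdot)$ over $J$ groups.
- Let each of $Y_2,\dots,Y_J$ be the average of $\mathcal UY(\cdot)$ over $K'$ groups, where $K'$ is a constant.
- Let $\vartheta=\mathcal Uz$ come from one more group.

This uses $O(\log n)$ frames. Set

$$\hat\theta_n=\bar\theta+X+\sum_{i=1}^{J-1}Y_1\cdots Y_iX+Y_1\cdots Y_J(\vartheta-\bar\theta).$$

Given $\mathcal F_\nu$, the factors in each product are independent. For every $\theta\in\mathbb R^m$, the conditional mean of $\hat\theta_n$ is therefore

$$\bar\theta+\sum_{i=0}^{J-1}Y^i(I-Y)(\theta-\bar\theta)+Y^J(\theta-\bar\theta)=\theta .$$

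Now let $\theta\in\Theta$, and let $\|\cdot\|_*$ denote the conditional $L^2$ norm given $\mathcal F_\nu$. For $K'$ large enough,

$$\|X\|_*\le C(e+n^{-1/2}),\qquad\|Y_1\|_*\le C(e+J^{-1/2}),\qquad\|Y_i\|_*\le C_1e+\tfrac14\quad(i\ge2).$$

On the event $\{C_1e\le1/4\}$, summing a geometric series gives

$$\|\hat\theta_n-\bar\theta-X\|_*\le C(e+J^{-1/2})(e+n^{-1/2})+C2^{-J}.$$

On the complementary event, the left side is at most $C^J=n^{O(1)}$. That event has probability $O(\nu^{-p})$ for every $p$, so its contribution is negligible. Consequently,

$$\|\hat\theta_n-\bar\theta-X\|_2=O(n^{-1/2}J^{-1/4}).$$

Finally,

$$\bar\theta+X-\theta=\bar P\sum_{k\in\mathcal K}\phi_kw_{k+1}-Y(\theta-\bar\theta).$$

The last term is $O(1/\nu)$ in $L^2$, and $\|\bar P-\Delta_n^{-1}\|\le C(e+\nu/n)/n$. By (4.5), the bound (4.6) holds with $\epsilon_n=J^{-1/4}$. ∎

## 5. Examples

**Two-sided saturation.** The simulation in [16] uses the window $[0,8]$. Every direction is blind, so this system admits no unbiased estimator at any sample size. Its regressor consists of a constant and a stable autoregression with bounded, nondegenerate i.i.d. innovations. Assumption 3.1 then holds with $h=2$, and the Efron–Stein inequality gives Assumption 3.2 with $\delta_n=Cn^{-1/2}$. A fixed number of probes therefore permits unbiased and efficient estimation.

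**Rectified outputs.** For $s_{k+1}=y_{k+1}^+$ and bounded i.i.d. regressors, case (b) of Corollary 3.5 occurs exactly when the origin is interior to the convex hull of their support. A constant regressor always creates a blind direction. Thus the Tobit model with an intercept belongs to case (a).

**Opposite probes.** Suppose that $s$ and $s'$ are rectified outputs with regressors $\phi$ and $-\phi$. For $y\sim N(\phi^\top\theta,1)$ and any integrable $\chi(y)$, the statistic

$$\chi(s)\mathbf 1\{s>0\}+\chi(-s')\mathbf 1\{s'>0\}$$

has mean $\mathbb E\chi(y)$. Such a pair replaces one unsaturated observation directly. When the probes can be designed in this way, Lemma 4.2 is unnecessary.

## 6. Concluding remarks

For periodic and i.i.d. regressors, the C-R inequality under saturation is either vacuous or asymptotically attained by exactly unbiased estimators, and blind directions decide which case occurs. Under Assumptions 3.1 and 3.2, a bounded number of probes removes the obstruction even with feedback. Binary sensors can require order $\log n$ probes.

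The constructions establish what is possible, and their constants are not practical. The number $N_0$ obtained from Lemma 4.2 is very large. Algorithm 3.1 needs the horizon, the function $\Delta_n(\cdot)$, and probes that are not fed back into the main record. We have not determined the exact finite-variance criterion for a general fixed design, the best constant in Theorem 3.6, or whether part (ii) of that theorem extends to feedback.

## Appendix A. Lemmas and proofs

We use three classical results in the following forms.

- *Phragmén–Lindelöf.* Let $g$ be analytic on a closed sector of opening less than $\pi/2$, with $|g(z)|\le C'e^{C'|z|^2}$. If $|g|\le C$ on the two edges, then $|g|\le C$ on the sector.
- *Paley–Wiener.* Suppose that $\int e^{zy}u(y)\,dy$ converges absolutely and is $O(e^{-\tau\operatorname{Re}z})$ on $\operatorname{Re}z\ge0$. Then $u=0$ almost everywhere on $(-\tau,\infty)$.
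- *Burkholder, combined with Minkowski's inequality.* For martingale differences $d_k$ and $p\ge2$, one has $\|\sum d_k\|_p^2\le C_p\sum\|d_k\|_p^2$.

**Proof of Lemma 4.1.** For an unsaturated observation, $H_k(a)=y_{k+1}-a$. For a saturated one, $H_k(a)$ is the mean of a standard normal variable truncated to a half-line, and $-H_k'(a)$ is one minus its variance. That variance lies in $(0,1)$. Both quantities are smooth in the truncation point, which stays in a compact set. This proves part 1 and shows that $H_k''$ is bounded.

The information identity $\lambda_k(a)=-\mathbb E_aH_k'(a)$ gives $c\le\lambda_k\le1$. Differentiating it gives $\lambda_k'=-\mathbb E_a[H_k''+H_k'H_k]$, which is bounded. This proves part 2.

Finally, $G_k(a,z)$ is the integral against $f(y-z)\,dy$ of a function bounded by $C(1+|y|)$. It is therefore entire in $z$, with modulus at most $C(1+|z|)e^{|z|^2/2}$. Part 3 follows from (3.1), by division when $|z-a|\ge1$ and by the maximum principle when $|z-a|\le1$. ∎

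**Proof of Lemma 4.2.** Let $A_i$ be the set obtained after $i$ selections, and put $E_i=\|y_{A_i}\|^2$. Define

$$J_i(a)=2a^\top t_{A_i}-2M^2\|a\|^2-\sum_{j\in A_i\setminus A_0}\big((\phi_j^\top a)^+\big)^2 .$$

Let $a_i$ be its unique maximizer and $V_i=J_i(a_i)$. By (4.2), $\Psi_{A_i}(t_{A_i})\le V_i$. Direct maximization gives

$$V_0=\frac{\|t_{A_0}\|^2}{2M^2}\le\frac{rN_1E_0}{2}.$$

Differentiating $s\mapsto J_i(sa_i)$ at $s=1$ shows that $V_i$ equals the sum of the subtracted terms at $a_i$. Hence

$$0\le V_i\le(i+2)M^2\|a_i\|^2. \tag{A.1}$$

From the next frame, select the first probe that maximizes $x=\phi^\top a_i$. Then $x\ge\rho\|a_i\|\ge0$. Let $y$ be its output. Concavity gives

$$J_i(a)\le V_i-2M^2\|a-a_i\|^2,\qquad 2yu-(u^+)^2\le2yx-x^2+2(y-x)(u-x).$$

Add these inequalities with $u=\phi^\top a$ and maximize over $a$. The result is

$$V_{i+1}\le V_i+2yx-x^2+\tfrac12(y-x)^2=V_i+y^2-\tfrac12(y-x)^2 .$$

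Put $D_i=V_i-(1+\varepsilon)E_i$. Since $\varepsilon\le1/2$, (A.1) yields

$$D_{i+1}-D_i\le-\varepsilon y^2-\tfrac12(y-x)^2\le-\frac{\varepsilon x^2}{2}\le-\frac{\varepsilon\rho^2}{2M^2}\,\frac{V_i}{i+2}. \tag{A.2}$$

Choose $N_2$ such that $\sum_{i<N_2}(i+2)^{-1}\ge rN_1M^2/(\varepsilon\rho^2)$. Suppose that $D_{N_2}>0$. The sequence $D_i$ is nonincreasing, so every $D_i$ is positive, and $V_i\ge E_i\ge E_0$. Summing (A.2) gives

$$D_{N_2}\le V_0-\frac{rN_1E_0}{2}\le0,$$

a contradiction. Hence $D_{N_2}\le0$, which implies (4.3). ∎

**Proof of Lemma 4.3.** We have $\eta_k(\vartheta)=\eta_k(\theta)-\psi_k(s_{k+1})\phi_k\!^\top(\vartheta-\theta)$. The recursion for $R_k$ then telescopes to

$$\mathcal S_j(\vartheta)-\theta=R_{j+\nu}(\vartheta-\theta)+\sum_{k=j}^{j+\nu-1}\alpha_kR_k\phi_k\eta_k(\theta). \tag{A.3}$$

Since $\alpha_k\le1/K$, taking $K\ge M^2$ makes $\|R_k\|$ nonincreasing and at most one. The sum in (A.3) is a martingale with bounded increments, and $\vartheta$ is independent of $R_{j+\nu}$ and $\mathcal F_j$. This proves (i).

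For $\theta\in\Theta$ there is $c_0>0$ such that

$$\mathbb E_\theta[\psi_k(s_{k+1})\mid\mathcal F_k]\ge c_0\,\mathbf 1\{u_k-l_k\ge w\}.$$

Consider the $i$th block from the end. Suppose that it starts at time $k$ and has step size $\alpha$, and write $R_{k+h}=R_k\Pi$. Expanding the product and using Assumption 3.1, we obtain for large $K$

$$\mathbb E_\theta[\Pi\Pi^\top\mid\mathcal F_k]\le(1-2c_0\gamma\alpha+C\alpha^2)I\le\Big(1-\frac{4}{i+K^2}\Big)I .$$

Multiply these bounds over the preceding blocks of the segment. For $k$ in block $i$, and with $i=0$ for $k=j+\nu$, this gives

$$\mathbb E_\theta\big[\|R_k\|^4\mid\mathcal F_j\big]\le\mathbb E_\theta\big[\operatorname{tr}R_kR_k^\top\mid\mathcal F_j\big]\le C\Big(\frac{i+K^2}{\nu}\Big)^4 .$$

Thus $R_{j+\nu}$ and each $\alpha_kR_k$ have conditional $L^4$ norm at most $C/\nu$. Burkholder's inequality applied to (A.3) proves (ii). ∎
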